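# Forward-Only SNN Training at the Optimal Rate $1/(T^2\log q)$ in Any Dimension

Claude

*Autonomous unpublished manuscript*

## Abstract

A chip that learns without backpropagation sees its loss only through forward passes, and the loss of a spiking neural network (SNN) is discontinuous. For bounded losses, Qin et al. (2026) state that $T$ steps of subspace-based zeroth-order (SZO) training in dimension $k$ reduce the squared gradient of the Gaussian-smoothed loss to $O(k/\sqrt T)$, provided that the perturbation scale grows like $T^{1/4}$. This work determines the best dimension-free rate in $T$. We propose Replay SZO, which makes $q$ parallel loss evaluations per step and then reweights them to simulate many adaptive moves. For a loss bounded by $M$ and any prescribed scale $\mu$, it attains $O(M^2/(\mu^2T^2\log q))$ when $q\ge T^5$ and the batch size is at least $\sqrt q$. Neither the rate nor these conditions involve the dimension. We prove that no forward-only method improves this rate by more than an absolute constant in high dimension, even with noiseless evaluations.

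## 1. Introduction

Two properties matter for learning on a neuromorphic device: *1) Few sequential weight updates. 2) A number of forward passes per update that does not grow with the model.* Zeroth-order (ZO) methods suit such devices because they need no backward circuitry, but their guarantees usually deteriorate with the number of parameters.

Qin et al. (2026) address this by training in a $k$-dimensional subspace extracted from an earlier backpropagation run. Their main theorem (Theorem 5.4 there) concerns a loss bounded by $M$ whose Gaussian smoothing $\mathcal L^\mu$ is $L$-smooth. It bounds the average of $\mathbb E\|\nabla\mathcal L^\mu(\theta_t)\|^2$ by $O(k/\sqrt T)$. With momentum $\beta$, it requires $T>((k+5)/2)^2$, a projection error of order $T^{-1/4}$, and

$$\mu\ge 6M\sqrt{L\sqrt T/(1-\beta)}.\tag{1}$$

However, under (1) every parameter vector already meets the stated bound (Section 3). We therefore ask how fast forward-only training can converge when $\mu$ is fixed. Our contributions are as follows.

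- We propose Replay SZO (RSZO), which simulates a long sequence of adaptive moves from one round of parallel evaluations, with an error independent of the dimension.
- We prove the rate $O(M^2/(\mu^2T^2\log q))$ at every prescribed $\mu$, with $q$ polynomial in $T$ and boundedness as the only assumption. The subspace may be the whole parameter space.
- We prove a matching lower bound, including the logarithm, for all randomized forward-only methods.

To our knowledge, no earlier publication gives a matching pair of bounds on the number of steps for this problem. The closest algorithmic idea is due to Bubeck et al. (2019) and Carmon et al. (2023), who reweight Gaussian samples of *gradients* to model a smoothed convex function on a ball. Applied directly to function values, their approach needs a number of samples that grows with the dimension. Appendix A discusses further work.

## 2. Preliminaries

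### 2.1. Spiking Losses and Their Smoothing

Let $\mathcal L_x(\theta)\in[-M,M]$ be the loss of $\theta\in\mathbb R^d$ on an example $x$. Because neurons fire by thresholding, we assume no continuity. Write $\mathcal L_{\mathcal B}$ for the mean over a batch $\mathcal B$, and set

$$\mathcal L=\mathbb E_x\mathcal L_x,\qquad \mathcal L^\mu(\theta)=\mathbb E_{u\sim\mathcal N(0,I_d)}\mathcal L(\theta+\mu u).$$

### 2.2. Zeroth-Order Optimization

A **$(T,q,B)$-method** takes at most $T$ steps and then outputs a point $\hat\theta$. In each step it draws a fresh batch $\mathcal B$ of $B$ independent examples. It chooses at most $q$ points, using its own randomness and the results of earlier steps, and observes $\mathcal L_{\mathcal B}$ at them. SZO with $q/2$ directions per step is such a method.

Fix an initial point $\theta_0$ and a matrix $P\in\mathbb R^{d\times k}$ with orthonormal columns. For $y\in\mathbb R^k$, a **probe at $y$** returns

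$$M^{-1}\mathcal L_{\mathcal B}\big(\theta_0+\mu Py+\mu(I-PP^\top)u\big)$$

with a fresh $u\sim\mathcal N(0,I_d)$. Let $f_{\mathcal B}(y)$ be its mean over $u$, and let $f=\mathbb E_{\mathcal B}f_{\mathcal B}$. Let $\gamma=\mathcal N(0,I_k)$ and $Q_sh(w)=\mathbb E_{z\sim\gamma}h(w+\sqrt s z)$. Then $g:=Q_1f$ satisfies $|g|\le1$ and

$$\nabla g(w)=\frac\mu M P^\top\nabla\mathcal L^\mu(\theta_0+\mu Pw).\tag{2}$$

### 2.3. Hermite Expansions

We use the following standard facts (O'Donnell, 2014, Chapter 11). The operator $U_\rho H(z)=\mathbb E_{z'\sim\gamma}H(\rho z+\sqrt{1-\rho^2}z')$ multiplies the Hermite component of degree $j$ by $\rho^j$.

Given $|h|\le1$, $v\in\mathbb R^k$ and $s>0$, decompose $h(v+\sqrt sz)=\sum_jH_j(z)$ by degree, and put $W_j=\mathbb EH_j^2$. Then $\sum_jW_j\le1$ and

$$H_0=Q_sh(v),\qquad H_1(z)=\sqrt s\,\langle z,\nabla Q_sh(v)\rangle,\qquad\|\nabla Q_sh(v)\|^2=\frac{W_1}s\le\frac1s.\tag{3}$$

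The entries of $\nabla H_{j+1}$ have pure degree $j$, and $\mathbb E\|\nabla H_{j+1}\|^2=(j+1)W_{j+1}$. For $t^2<s$ and $\xi\sim\gamma$, we have the orthogonal expansions

$$\begin{aligned}
Q_{s-t^2}h(v+t\xi)&=\sum_{j\ge0}(t/\sqrt s)^jH_j(\xi),\\
(\nabla Q_{s-t^2}h)(v+t\xi)&=s^{-1/2}\sum_{j\ge0}(t/\sqrt s)^j\nabla H_{j+1}(\xi).
\end{aligned}\tag{4}$$

For a random variable or vector $Z$, we write $\|Z\|_{L^2}=(\mathbb E\|Z\|^2)^{1/2}$.

## 3. Analysis on the Role of the Perturbation Scale

**Proposition 3.1** (Stationarity without training). *Every $\theta$ satisfies $\|\nabla\mathcal L^\mu(\theta)\|^2\le M^2/\mu^2$. Under (1), this is at most $(1-\beta)/(36L\sqrt T)$.*

This follows from (2) and (3) with $P=I$. The effect of training is thus measured by how far the squared gradient falls below $M^2/\mu^2$, and we state all rates in this unit.

To motivate the method, note that a rate of $1/T^2$ corresponds to following the gradient flow of $g$ for a constant distance in each step. Probes around $w$ can be reweighted to imitate probes around $w+v$, with weights of second moment $e^{\|v\|^2}$. But a direction estimated from $q\ll k$ probes consists mostly of noise, so a move with a useful component of length one has a very large norm. We avoid this cost by reweighting the *coefficients* of a few random directions.

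## 4. The Proposed RSZO Method

### 4.1. Low-Dimensional Structure in Random Directions

The following lemma shows that a suitably smoothed gradient is nearly multilinear in the coefficients of random directions. Its values at the vertices of a cube therefore predict its values inside the cube.

**Lemma 4.1** (Interpolation on a cube). *Let $|h|\le1$, $v\in\mathbb R^k$, $s\ge1$, $n\le m$ and $\delta=(2m)^{-1/2}$. For independent $\xi_1,\dots,\xi_n\sim\gamma$ and $b\in[-\delta,\delta]^n$, define*

$$\Psi(b)=(\nabla Q_{s-\|b\|^2}h)\Big(v+\sum_lb_l\xi_l\Big).$$

*Fix $\lambda_1,\dots,\lambda_n\in[0,\lambda]$ with $\lambda\le1$, and let $a$ be uniform on $\{\pm1\}^n$. Then*

$$\mathbb E_\xi\max_{\sigma\in\{\pm1\}^n}\Big\|\mathbb E_a\Big[\Psi(\delta a)\prod_l(1+\lambda_l\sigma_la_l)\Big]-\Psi\big((\delta\lambda_l\sigma_l)_l\big)\Big\|^2\le\frac{2e^{m\lambda^2}}m.$$

The maximum is inside the expectation, so an algorithm may choose $\sigma$ after seeing its data.

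### 4.2. Replay-Based Zeroth-Order Optimization

Let $T\ge2$, and choose a parameter $R\ge1$. If $q<16R^4$, output $\theta_0$. Otherwise set

$$m=\lfloor\sqrt q\rfloor,\quad\eta=\frac Rm,\quad c=\sqrt{1-\eta^2},\quad\delta=\frac1{\sqrt{2m}},\quad D=\lceil\log_2q\rceil,\quad T'=\min\{T-1,\lfloor\sqrt m\rfloor\}.$$

Then $m\ge2R^2$, $\eta\le\delta\le1/2$ and $m\eta^2/\delta^2=2R^2$.

We need a high-order difference rule. Bernstein's inequality gives $|p'(0)|\le4D\max_{[-1/4,1/4]}|p|$ for polynomials of degree at most $D$. By the Hahn–Banach and Riesz theorems, $p\mapsto p'(0)$ is represented by a signed measure on this interval of total variation at most $4D$. Hence there is a random pair $(\tau,\omega)$ with

$$|\tau|\le\tfrac14,\qquad|\omega|\le4D,\qquad\mathbb E[\omega\tau^j]=\mathbf 1\{j=1\}\quad(0\le j\le D).\tag{5}$$

For $j>D$ and $s\ge1/2$, it satisfies

$$\big|\mathbb E[\omega(\tau/\sqrt s)^j]\big|\le4D\,2^{-3(D+1)/2}\le2/q.\tag{6}$$

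**Algorithm 1 (RSZO).** Draw $w\sim\gamma$. Repeat the following training step $T'$ times.

1. **Probe in parallel.** Draw a batch $\mathcal B$ and independent $\xi_1,\dots,\xi_m\sim\gamma$. For $i=1,\dots,m$, put $s_i=2-c^{2i}$ and $s_i'=s_i-(i-1)\delta^2\ge1/2$. Group $i$ consists of $m$ probes. Each uses fresh independent draws of a uniform $a\in\{\pm1\}^{i-1}$, of $z\sim\gamma$ and of $(\tau,\omega)$. It records the response $Y$ at
$$c^iw+\delta\sum_{l<i}a_l\xi_l+\tau\xi_i+\sqrt{s_i'-\tau^2}\,z.$$

2. **Replay.** Put $w^0=w$. For $i=1,\dots,m$, let $\hat d_i$ be the average of $\omega Y\Lambda_i(a)$ over group $i$, where
$$\Lambda_i(a)=\prod_{l<i}\Big(1+\frac{\eta c^{i-l}}\delta\sigma_la_l\Big).$$
With the convention $\operatorname{sign}0=1$, set
$$\sigma_i=-\operatorname{sign}\hat d_i,\qquad w^i=cw^{i-1}+\eta\sigma_i\xi_i.\tag{7}$$

3. **Update.** Replace $w$ by $w^m$.

Finish with one **selection step** on a fresh batch. Draw $D$ candidates independently and uniformly from the $mT'$ points produced by (7). For each candidate $w$, take $\lfloor q/(2D)\rfloor$ independent pairs of responses $Y,Y'$ at $w+z$ and $w+\tau z+\sqrt{1-\tau^2}z'$, with fresh $z,z'\sim\gamma$ and $(\tau,\omega)$. The score of the candidate is the average of $\omega YY'$. Output $\hat\theta=\theta_0+\mu P\hat w$, where $\hat w$ has the lowest score.

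All probe locations in a step are fixed before any response is read, and the replay uses no forward passes. Thus RSZO is a $(T,q,B)$-method.

## 5. Theoretical Analysis

The analysis needs one assumption.

**Assumption 5.1** (Bounded loss). The map $(x,\theta)\mapsto\mathcal L_x(\theta)$ is measurable, and $|\mathcal L_x(\theta)|\le M$.

We first bound the error of the replay. Define

$$G_i=(\nabla Q_{1+\eta^2}f)(cw^{i-1}),\qquad d_i=\langle\xi_i,G_i\rangle.$$

**Lemma 5.2** (Estimation error of the replay). *Under Assumption 5.1, every move of every training step satisfies*

$$\|\hat d_i-d_i\|_{L^2}\le\mathcal E:=e^{R^2}\big(8D/\sqrt m+\sqrt{2/B}\big).$$

A smoothness-based descent lemma would charge order $\eta^2k$ for each move (7). The random initialization and the decay factor $c$ replace $k$ by a transport distance. For a random vector $w$, let $r(w)$ be the 2-Wasserstein distance between its law and $\gamma$.

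**Lemma 5.3** (Cost of the update noise). *Under Assumption 5.1, for $0<\eta\le1/2$ and $c=\sqrt{1-\eta^2}$, every random vector $w$ satisfies*

$$\|(U_cg-g)(w)\|_{L^2}\le11\eta^2(1+r(w)).$$

These two lemmas yield the convergence rate.

**Theorem 5.4** (Convergence rate of RSZO). *There is an absolute constant $C$ such that, under Assumption 5.1, for all $d\ge k\ge1$, all $P$, and all $\mu>0$, $T\ge2$, $q,B\ge1$ and $R\ge1$,*

$$\mathbb E\|P^\top\nabla\mathcal L^\mu(\hat\theta)\|^2\le C\,\frac{M^2}{\mu^2}\left[\frac1{R^2T^2}+e^{2R^2}\ln^2(2q)\Big(\frac1{\sqrt q}+\frac1B\Big)\right].$$

With $P=I$, this bounds the full gradient. With a proper subspace whose projection error at $\hat\theta$ is at most $\varepsilon_P$, the full squared gradient is larger by at most $\varepsilon_P^2$.

**Theorem 5.5** (Lower bound). *There is an absolute constant $c_0>0$ with the following property. For all $T,q\ge1$ there is $k_*$ such that, for all $d\ge k\ge k_*$, all $P,M,\mu,B$ and every $(T,q,B)$-method, some loss satisfying Assumption 5.1 has*

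$$\mathbb E\|\nabla\mathcal L^\mu(\hat\theta)\|^2\ge\frac{c_0M^2}{\mu^2T^2\ln(2qT)}.$$

*This loss does not depend on $x$, and it depends on $\theta$ only through $P^\top\theta$.*

The hard loss therefore has zero sampling variance and zero projection error.

**Corollary 5.6** (Optimal rate). *Let $T\ge2$, $q\ge T^5$ and $B\ge\sqrt q$. The best bound on $\mathbb E\|\nabla\mathcal L^\mu(\hat\theta)\|^2$ that $(T,q,B)$-methods can guarantee, over all dimensions and all losses bounded by $M$, is*

$$\Theta\Big(\frac{M^2}{\mu^2T^2\ln q}\Big).$$

*Proof.* In Theorem 5.4, take $P=I$ and $R^2=\max\{1,\frac1{40}\ln q\}$. The second term in brackets is $O(q^{-9/20}\ln^2q)=O(q^{-2/5}/\ln q)$, and $q^{-2/5}\le T^{-2}$. The lower bound is Theorem 5.5, since $\ln(2qT)=O(\ln q)$. ∎

## 6. Discussion on the Cost of On-Chip Learning

Take $R=1$ and a target gradient norm of $\epsilon M/\mu$. In any dimension, RSZO needs **(1)** $O(\epsilon^{-1})$ sequential steps, **(2)** $\tilde O(\epsilon^{-3})$ examples and **(3)** $\tilde O(\epsilon^{-5})$ forward passes in total. Each pass may use a single example drawn uniformly from the current batch, because the proofs use only the boundedness, conditional independence and conditional means of the probes. In comparison, a rate of $k/\sqrt T$ in the same unit would correspond to $k^2\epsilon^{-4}$ steps.

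A pretrained subspace is thus unnecessary for this guarantee. Additional parallel hardware has limited value: once $q\ge T^5$, the worst-case squared gradient decreases only as $1/\log q$.

## 7. Conclusion

We determined the optimal dimension-free rate of forward-only training for bounded, possibly discontinuous losses, given polynomially many evaluations per step. It is $1/(T^2\log q)$ in units of $M^2/\mu^2$, at every prescribed perturbation scale.

**Limitations:** The upper bound is for a new update rule and a selected iterate, rather than the momentum iterates of SZO. We have not determined the least $q$ that permits the rate $1/T^2$, and we do not claim that the total number of passes is optimal. For small $k$, dimension-dependent methods may use fewer passes, and the lower bound does not apply. We report no experiments.

## A. Related Work

**ZO Methods for Discontinuous Losses.** Nesterov and Spokoiny (2017) analyze Gaussian smoothing of Lipschitz and smooth objectives. Andrieu et al. (2025) prove almost sure convergence for discontinuous ones. For bounded Borel objectives and a compactly supported kernel, Miasojedow and Zakrzewski (2026) obtain the rate $\tilde O(T^{-1/2})$ with dimension-dependent constants.

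**Dependence on the Dimension.** Malladi et al. (2023) and Yue et al. (2023) weaken the dimension dependence through assumptions on the Hessian spectrum. For general smooth stochastic problems, Xia and Yuan (2026) prove that $\Omega(d\epsilon^{-4})$ evaluations are necessary. This is consistent with Theorem 5.4, because Gaussian smoothings of bounded functions form a smaller class.

**Number of Sequential Steps.** Exact gradients give $\tilde O(\epsilon^{-5/3})$ steps under third-order smoothness (Carmon et al., 2017). Exact derivatives of order $p$ give $O(\epsilon^{-(p+1)/p})$ steps (Birgin et al., 2017). Zhou et al. (2025) prove lower bounds for parallel versions of such oracles. Our lower bound combines the monotone chain of Carmon et al. (2020) with the round-by-round argument of Nemirovski (1994). We add periodic random features, which allow a bounded loss with unrestricted queries and outputs.

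**Origins of the Tools.** Besides Gaussian reweighting, RSZO uses signed random moves (Bergou et al., 2020), the form of the preconditioned Crank–Nicolson proposal (Cotter et al., 2013), high-order randomized differences (Polyak and Tsybakov, 1990) and a final selection phase (Ghadimi and Lan, 2013). Splitting a Gaussian into many summands to make polynomials nearly multilinear is a known device; see Ghazi et al. (2018).

## B. Proof of Lemma 4.1

*Proof.* Let $\Xi b=\sum_lb_l\xi_l$. By (4), $\Psi(b)=\sum_j\Psi_j(b)$ in $L^2$, where

$$\Psi_j(b)=s^{-(j+1)/2}\|b\|^j\,\nabla H_{j+1}(\Xi b/\|b\|).$$

A polynomial of pure Hermite degree $j$ contains only monomials of degrees $j,j-2,\dots$. Hence $\Psi_j$ is a homogeneous polynomial in $b$, and we write $\Psi_j(b)=\sum_{|\alpha|=j}b^\alpha C_\alpha$. This also defines it at $b=0$.

The standard Gaussian vectors $\Xi b/\|b\|$ and $\Xi b'/\|b'\|$ have correlation $\langle b,b'\rangle/(\|b\|\|b'\|)$. Therefore

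$$\mathbb E\langle\Psi_j(b),\Psi_{j'}(b')\rangle=\mathbf 1\{j=j'\}\,V_j\langle b,b'\rangle^j,\qquad V_j=\frac{(j+1)W_{j+1}}{s^{j+1}}.$$

Comparing coefficients shows that the $C_\alpha$ are orthogonal in $L^2$, with $\mathbb E\|C_\alpha\|^2=V_{|\alpha|}\binom{|\alpha|}\alpha$. The lemma involves only finitely many $b$, so we may rearrange these series in $L^2$.

Let $S(\alpha)=\{l:\alpha_l\text{ is odd}\}$. Under the density $\prod_l(1+\lambda_l\sigma_la_l)$, the $a_l$ are independent signs with means $\lambda_l\sigma_l$. The difference in the lemma thus equals

$$\sum_{S\subseteq[n]}Z_S\prod_{l\in S}\lambda_l\sigma_l,\qquad Z_S=\sum_{\alpha:\,S(\alpha)=S}\delta^{|\alpha|}\Big(1-\prod_l\lambda_l^{2\lfloor\alpha_l/2\rfloor}\Big)C_\alpha.$$

The vectors $Z_S$ do not depend on $\sigma$. By Cauchy–Schwarz, the squared norm of the difference is at most $(1+\lambda^2)^n\sum_S\|Z_S\|^2$ for every $\sigma$.

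The factor in parentheses in $Z_S$ lies in $[0,1]$, and it vanishes unless some $\alpha_l\ge2$. The sum of $\binom j\alpha$ over such $\alpha$ with $|\alpha|=j$ counts the sequences in $[n]^j$ that have a repeated entry. There are at most $\binom j2m^{j-1}$ of them. Consequently,

$$\mathbb E\sum_S\|Z_S\|^2\le\sum_{j\ge2}V_j\binom j2\frac{m^{j-1}}{(2m)^j}\le\frac1m\max_{j\ge2}\frac{j+1}{2^j}\binom j2=\frac{15}{8m}.$$

Since $(1+\lambda^2)^n\le e^{m\lambda^2}$, the lemma follows. ∎

## C. Proof of Lemma 5.2

*Proof.* Condition throughout on the earlier training steps, so that $w$ is fixed. Let $\mathcal F$ be generated by $\mathcal B$, by $\xi_1,\dots,\xi_{i-1}$ and by the draws and responses of groups $1,\dots,i-1$. The signs $\sigma_1,\dots,\sigma_{i-1}$ are $\mathcal F$-measurable. These groups do not involve $\xi_i$, so $\xi_i$ is independent of $\mathcal F$. The weights satisfy

$$\Lambda_i\ge0,\qquad\mathbb E_a\Lambda_i=1,\qquad\mathbb E_a\Lambda_i^2\le(1+\eta^2/\delta^2)^m\le e^{2R^2}.$$

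Define $\Psi$ as in Lemma 4.1 with $h=f$, $v=c^iw$, $s=s_i$ and $n=i-1$. Define $\Psi_{\mathcal B}$ in the same way with $h=f_{\mathcal B}$. We bound four errors.

*Sampling error.* Given $\mathcal F$ and $\xi_i$, the $m$ terms of $\hat d_i$ are independent and identically distributed, with second moment at most $16D^2e^{2R^2}$. Thus $\bar d_i=\mathbb E[\hat d_i\mid\mathcal F,\xi_i]$ satisfies

$$\|\hat d_i-\bar d_i\|_{L^2}\le4De^{R^2}/\sqrt m.$$

*Difference rule.* Put $v_a=c^iw+\delta\sum_{l<i}a_l\xi_l$. Then

$$\bar d_i=\mathbb E_a\Big[\Lambda_i(a)\,\mathbb E_{\tau,\omega}\big[\omega\,Q_{s_i'-\tau^2}f_{\mathcal B}(v_a+\tau\xi_i)\big]\Big].$$

By (3)–(6), the inner expectation equals $\langle\xi_i,\Psi_{\mathcal B}(\delta a)\rangle$ plus a remainder whose $L^2$ norm in $\xi_i$ is at most $2/q$. Since $\Lambda_i$ is a probability density that does not depend on $\xi_i$,

$$\big\|\bar d_i-\langle\xi_i,\mathbb E_a[\Lambda_i\Psi_{\mathcal B}(\delta a)]\rangle\big\|_{L^2}\le2/q.$$

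*Batch error.* The batch is independent of the directions. Given the directions and $a$, the vector $\Psi_{\mathcal B}(\delta a)$ is an average of $B$ independent vectors with mean $\Psi(\delta a)$. Each has squared norm at most $1/s_i'\le2$ by (3). Applying Cauchy–Schwarz in $a$ first removes the dependence on the signs:

$$\mathbb E\big\|\mathbb E_a[\Lambda_i(\Psi_{\mathcal B}-\Psi)(\delta a)]\big\|^2\le e^{2R^2}\,\mathbb E\,\mathbb E_a\|(\Psi_{\mathcal B}-\Psi)(\delta a)\|^2\le2e^{2R^2}/B.$$

*Interpolation error.* Put $b_l=\eta c^{i-l}\sigma_l$ for $l<i$. Then $c^iw+\sum_lb_l\xi_l=cw^{i-1}$ and $\|b\|^2=c^2-c^{2i}$. Hence $s_i-\|b\|^2=1+\eta^2$ and $\Psi(b)=G_i$. Lemma 4.1 with $\lambda_l=\eta c^{i-l}/\delta$ and $\lambda=\eta/\delta$ gives

$$\mathbb E\|\mathbb E_a[\Lambda_i\Psi(\delta a)]-G_i\|^2\le2e^{2R^2}/m.$$

The last two error vectors are $\mathcal F$-measurable, so taking their inner products with $\xi_i$ preserves their $L^2$ norms. Adding the four $L^2$ bounds proves the lemma. ∎

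## D. Proof of Lemma 5.3

We use the following theorem (Liskevich and Perel'muter, 1995). For $1<p<\infty$, a symmetric sub-Markovian semigroup extends to an analytic semigroup of contractions on $L^p$ in the sector $|\arg\zeta|<\arcsin(2\sqrt{p-1}/p)$. It applies to the Ornstein–Uhlenbeck semigroup $t\mapsto U_{e^{-t}}$. For $p\ge2$, Cauchy's estimate then gives

$$\Big\|\frac d{dt}U_{e^{-t}}h\Big\|_{L^p(\gamma)}\le\frac p{2t\sqrt{p-1}}\|h\|_{L^p(\gamma)}\le\frac{\sqrt{p/2}}t\|h\|_{L^p(\gamma)}.\tag{8}$$

*Proof of Lemma 5.3.* Let $h(y)=f(\sqrt2y)$ and $\rho=2^{-1/4}$. Then $g=U_\rho U_\rho h$, so

$$U_cg-g=U_\rho\Phi,\qquad\Phi=U_{c\rho}h-U_\rho h.$$

Integrate (8) from $t=\frac14\ln2$ over an interval of length $\ln(1/c)\le\frac23\eta^2$. This gives $\|\Phi\|_{L^{2j}(\gamma)}\le4\eta^2\sqrt j$ for every integer $j\ge1$. Since $j^j\le e^jj!$,

$$\mathbb E_\gamma\exp\big(\Phi^2/(32e\eta^4)\big)\le\sum_{j\ge0}2^{-j}=2.$$

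Let $\pi$ be the law of $\rho w+\sqrt{1-\rho^2}z$, with $z\sim\gamma$ independent of $w$. Couple $w$ optimally with a standard Gaussian vector. Joint convexity of relative entropy, together with its formula for Gaussians of equal covariance, gives

$$\mathrm{KL}(\pi\|\gamma)\le\frac{\rho^2r(w)^2}{2(1-\rho^2)}\le1.21\,r(w)^2.$$

By Jensen's inequality and the entropy inequality $\mathbb E_\pi F\le\mathrm{KL}(\pi\|\gamma)+\ln\mathbb E_\gamma e^F$,

$$\mathbb E\big[(U_\rho\Phi)(w)^2\big]\le\mathbb E_\pi\Phi^2\le32e\eta^4\big(1.21\,r(w)^2+\ln2\big)\le121\eta^4(1+r(w))^2.\qquad∎$$

## E. Proof of Theorem 5.4

If $q<16R^4$, the bracket in the theorem exceeds an absolute constant and Proposition 3.1 suffices. Assume $q\ge16R^4$.

Number all moves consecutively by $n=1,\dots,N$, where $N=mT'$. Thus $w_0\sim\gamma$, $w_n=cw_{n-1}+\eta\sigma_n\xi_n$ and $\eta N=RT'$. Reveal the randomness group by group, as in Appendix C. In this filtration, $\xi_n$ is independent of the past, and the past determines $w_{n-1}$ and $G_n$.

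**Lemma E.1** (Distance from the initial law). *For all $n\le N$, we have $r(w_n)\le1.2RT'$.*

*Proof.* For a Borel set $S$, we have $\Pr(\sigma_n\xi_n\in S\mid w_{n-1})\le\gamma(S)+\gamma(-S)=2\gamma(S)$. The conditional law $\pi$ of $\sigma_n\xi_n$ therefore satisfies $\mathrm{KL}(\pi\|\gamma)\le\ln2$. Talagrand's (1996) inequality bounds the squared 2-Wasserstein distance between $\pi$ and $\gamma$ by $2\,\mathrm{KL}(\pi\|\gamma)$.

The squared distance is jointly convex. Hence the law of $w_n$ is within $\eta\sqrt{2\ln2}$ of the law of $cw_{n-1}+\eta z$, with $z\sim\gamma$ independent. The kernel $w\mapsto cw+\eta z$ preserves $\gamma$ and contracts the distance. Thus $r(w_n)\le r(w_{n-1})+1.2\eta$, and $r(w_0)=0$. ∎

*Proof of Theorem 5.4.* **Training steps.** Apply (4) with $h=f$, $v=cw_{n-1}$, $s=1+\eta^2$ and $t=\pm\eta$. Note that $Q_sf(v)=U_cg(w_{n-1})$. For either sign of $t$, the terms of degree at least two in the first expansion have second moment at most $\eta^4$. The terms of degree at least one in the second expansion have second moment at most $2\eta^2$. Summing these bounds over the two signs covers the data-dependent sign $\sigma_n$. We obtain

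$$g(w_n)=U_cg(w_{n-1})+\eta\sigma_nd_n+\Delta_n,\qquad\|\Delta_n\|_{L^2}\le\sqrt2\eta^2,\qquad\|\nabla g(w_n)-G_n\|_{L^2}\le2\eta.$$

The choice of $\sigma_n$ ensures $\sigma_nd_n\le-|d_n|+2|\hat d_n-d_n|$. Summing over $n$ and using $|g|\le1$ gives

$$\frac1N\sum_n|d_n|\le\frac2{RT'}+\frac1N\sum_n\left(2|\hat d_n-d_n|+\frac{|\Delta_n|+|(U_cg-g)(w_{n-1})|}\eta\right).\tag{9}$$

The variables $|d_n|-\sqrt{2/\pi}\,\|G_n\|$ are martingale differences with variance at most one. Their average has $L^2$ norm at most $N^{-1/2}$.

Put $A=\frac1N\sum_n\|\nabla g(w_n)\|$. Take $L^2$ norms in (9) and apply Lemmas 5.2, 5.3 and E.1:

$$\sqrt{2/\pi}\,\|A\|_{L^2}\le\frac2{RT'}+2\mathcal E+\sqrt2\eta+11\eta(1+1.2RT')+\frac1{\sqrt N}+2\eta.$$

Here $\eta\le\eta RT'\le R^2/\sqrt m\le e^{R^2}/\sqrt m$ and $1/T'\le2/T+2/\sqrt m$. Therefore

$$\mathbb EA^2=O\left(\frac1{R^2T^2}+e^{2R^2}\Big(\frac{D^2}m+\frac1B\Big)\right).\tag{10}$$

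**Selection step.** Given the training history, each candidate has gradient norm above $2A$ with probability at most $1/2$. All minima and maxima below are over the candidates. Since $\|\nabla g\|\le1$,

$$\mathbb E\min\|\nabla g\|^2\le4\,\mathbb EA^2+2^{-D}\le4\,\mathbb EA^2+1/q.$$

Let $g_{\mathcal B}=Q_1f_{\mathcal B}$ for the selection batch, and put $E_1=\max\|\nabla g_{\mathcal B}-\nabla g\|^2$. This batch is independent of the candidates, so $\mathbb EE_1\le D/B$ by (3).

Given the batch and a candidate $w$, its score has mean $\sum_j\mathbb E[\omega\tau^j]W_j$, where the $W_j$ are the Hermite weights of $z\mapsto f_{\mathcal B}(w+z)$. By (3), (5) and (6), this mean is within $2/q$ of $\|\nabla g_{\mathcal B}(w)\|^2$. The score averages at least $q/(4D)$ independent terms bounded by $4D$. Let $E_2=\max\big|\text{score}-\|\nabla g_{\mathcal B}\|^2\big|$. Hoeffding's maximal inequality gives

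$$\mathbb EE_2\le2/q+4D\sqrt{8D\ln(2D)/q}=O(D^2/\sqrt q).$$

Since $\hat w$ has the lowest score,

$$\|\nabla g(\hat w)\|^2\le2\min\|\nabla g_{\mathcal B}\|^2+4E_2+2E_1\le4\min\|\nabla g\|^2+4E_2+6E_1.$$

Take expectations and insert (10). The theorem follows from (2), $m\ge\sqrt q/2$ and $D=O(\ln(2q))$. ∎

## F. Proof of Theorem 5.5

*Proof.* We construct a random $f:\mathbb R^k\to[-1,1]$ and set $\mathcal L_x(\theta)=Mf(P^\top\theta/\mu)$. Then $\|\nabla\mathcal L^\mu(\hat\theta)\|=\frac M\mu\|\nabla g(\hat w)\|$, where $g=Q_1f$ and $\hat w=P^\top\hat\theta/\mu$. By averaging over the random seed, it suffices to bound the expected error of deterministic methods uniformly. All $o(1)$ terms below refer to $k\to\infty$ with $T,q$ fixed, and they are uniform over methods.

**Construction.** Let

$$n=T+1,\qquad K=\Big\lceil\sqrt{2\ln(4n(qT+1))}\Big\rceil,\qquad k_0=\lfloor k/n\rfloor.$$

Choose disjoint blocks $I_1,\dots,I_n$ of $k_0$ coordinates, and independent uniform phases $\varphi_i\in[0,2\pi)$. Define

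$$X_j(y)=\sqrt{2/k_0}\sum_{i\in I_j}\sin(y_i+\varphi_i),\qquad S(t)=\frac1{4K+1}\sum_{\ell=-2K}^{2K}\operatorname{sign}(t-\ell).$$

Put $\chi_0=1$ and $\chi_j=\mathbf 1\{X_j>K\}-\mathbf 1\{X_j<-K\}$, and let

$$f=\frac1{2n}\sum_{j=1}^n\big(\chi_{j-1}+|\chi_{j-1}|\,S(X_j)\big).\tag{11}$$

Then $|f|\le1$. As $\chi_j$ runs through $-1,0,1$, term $j+1$ takes the nondecreasing values $-1+S(X_{j+1})$, $0$ and $1+S(X_{j+1})$. Hence $f$ is a nondecreasing step function of each $X_j$. When $\chi_{j-1}\ne0$, it jumps by at least $1/(n(4K+1))$ as $X_j$ crosses any integer in $[-2K,2K]$.

**Each step reveals one block.** Since $\mathbb Ee^{t\sin\varphi}\le e^{t^2/4}$, every fixed $y$ satisfies $\Pr(|X_j(y)|>K)\le2e^{-K^2/2}$.

Consider a simulated run in which step $t$ is answered using only the terms $j\le t$ of (11). Its queries in step $t$ are independent of the phases in blocks $j\ge t$, and its output is independent of block $n$. By a union bound, the following hold together with probability at least $1-2n(qT+1)e^{-K^2/2}\ge1/2$:

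- Every query $y$ of every step $t$ has $|X_j(y)|\le K$ for all $j\ge t$.
- The output has $|X_n(\hat w)|\le K$.

On this event all omitted terms vanish. By induction on $t$, the simulated and true runs coincide.

**A Gaussian limit at all possible outputs.** The values of $f$ are multiples of $1/(2n(4K+1))$ in $[-1,1]$. Hence $\hat w$ lies in a set $\mathcal W$ that does not depend on the phases and whose size is bounded in terms of $T$ and $q$.

For $w\in\mathcal W$ and $j\le n$, put $\kappa=k_0^{-1}\sum_{i\in I_j}\cos(2w_i+2\varphi_i)$. By Chebyshev's inequality and a union bound, with probability $1-o(1)$ we have $|\kappa|\le k_0^{-1/4}$ for all such $w$ and $j$. Fix phases with this property.

Let $z\sim\gamma$ and $u=\nabla X_j(w)$. The variable $X_j(w+z)$ has mean $\bar X_j=e^{-1/2}X_j(w)$. Direct computation gives

$$\operatorname{Var}X_j(w+z)=1-e^{-1}+(e^{-1}-e^{-2})\kappa,\qquad\|u\|^2=1+\kappa,$$

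$$\operatorname{Cov}\big(X_j(w+z),\langle u,z\rangle\big)=e^{-1/2}(1+\kappa).$$

The pair $(X_j(w+z)-\bar X_j,\langle u,z\rangle)$ is a sum of independent centered vectors whose third absolute moments sum to $O(k_0^{-1/2})$. By Lyapunov's theorem, it converges to one fixed Gaussian pair along every sequence of admissible choices of $w$, $j$ and phases. Let $p$ be the density of $\mathcal N(0,1-e^{-1})$. Gaussian integration by parts in the limit gives

$$\mathbb E_z\big[\mathbf 1\{X_j(w+z)>t\}\langle u,z\rangle\big]=e^{-1/2}p(t-\bar X_j)+o(1).\tag{12}$$

The expectation passes to the limit because $\langle u,z\rangle$ has bounded second moment. The error is uniform in $t$. Indeed, splitting $\langle u,z\rangle$ into positive and negative parts gives monotone functions of $t-\bar X_j$ with continuous limits, so Pólya's argument applies.

**The output is not stationary.** For large $k$, both of the above events hold with probability at least $1/3$. Take $w=\hat w$. Since $|\bar X_n|\le K$, there is a smallest $j$ with $|\bar X_j|\le2K$.

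We claim that $\Pr_z(\chi_{j-1}(w+z)\ne0)\ge3/4$. For $j=1$ this is immediate. For $j>1$ it follows from Chebyshev's inequality, since $|\bar X_{j-1}|>2K$, the variance is at most one and $K\ge2$.

Choose an integer $\ell\in[-2K,2K]$ within $1/2$ of $\bar X_j$. Then $e^{-1/2}p(\ell-\bar X_j)>1/5$.

Condition on the coordinates of $z$ outside $I_j$. Because $X_j(w+z)$ has no atoms, $f(w+z)$ is almost surely a constant plus a nonnegative combination of indicators $\mathbf 1\{X_j(w+z)>t\}$, of total weight at most two. If $\chi_{j-1}\ne0$, the weight at $t=\ell$ is at least $1/(n(4K+1))$. The vector $u$ is supported on $I_j$, so (3) and (12) give

$$\langle u,\nabla g(w)\rangle=\mathbb E_z[f(w+z)\langle u,z\rangle]\ge\frac3{20n(4K+1)}-o(1).$$

Since $\|u\|=1+o(1)$, for all sufficiently large $k$ we obtain

$$\mathbb E\|\nabla g(\hat w)\|^2\ge\frac13\cdot\frac1{49n^2(4K+1)^2}\ge\frac{c_0}{T^2\ln(2qT)}.$$

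Averaging over the seed of a randomized method, some fixed choice of phases attains this bound. ∎
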